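\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newenvironment{stmt}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf A Sharp Smoothness Threshold for Identifying\\ Spatially Varying Causal DAGs under\\ Additive Hidden Confounding\par}
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Causal graphs that vary over a tissue are known to be identifiable when the errors are independent and have constant variances. In real tissue, noise levels and hidden regulators vary as well. We replace both assumptions by a comparison of smoothness. Consider an acyclic, possibly nonlinear structural equation model with additive errors, in which the strength of each edge contains an independent Mat\'ern component of smoothness $\nu$, however small. The errors may be dependent in any pattern, and their law varies over space with H\"older smoothness $\alpha$. Under regularity conditions, if $\alpha\ge\nu$, then almost surely the true local DAG is the smallest one compatible with the distribution, on a dense open set of locations. If $\alpha<\nu$, every DAG is compatible, already in linear Gaussian models. We also give a graphical criterion for identifying the mechanisms, which is exact for Gaussian errors. For linear models with $\nu<\alpha\le1$, a polynomial-time estimator consistently recovers the local graph from one observation per location. It covers all DAGs, all graphs without two-cycles when the error covariance is generic, and all directed graphs when the third moments of the errors are generic.
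\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Scientific background.} Gene regulation depends on where a cell lies in its tissue, and spatial transcriptomics offers a way to map that dependence. Much else depends on location too. A spot mixes cell types in proportions that drift across the section, the noise level of each gene changes, and unmeasured proteins act on many transcripts at once. Each of these alters the local joint distribution of expression. To read a change in that distribution as a change in regulation, one must be able to tell them apart.

\paragraph{Motivating case: a reversal at a tumor boundary.} \citet{back} introduced SpaDAG, which attaches a directed acyclic graph (DAG) to each location, gives every edge a spatial pattern of its own, and imposes no common ordering. In a renal carcinoma section they estimated that the edge between EPAS1 and HGF points in opposite directions inside and outside the tumor. Their identifiability theorem concerns linear Gaussian equations with independent errors, whose variances are constant up to a factor shared by all genes. They point out that both the independence and the constancy are doubtful in such data.

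These assumptions cannot simply be deleted. Any family of local distributions, including one produced by a reversal, is reproduced by the empty graph with dependent, location-specific errors. We ask how much the errors can be allowed to vary before the graph is lost.

\paragraph{Heterogeneity, confounding, and existing results.} Changing mechanisms have been used to orient edges when confounders are absent or are functions of the observed index \citep{huang19,huang20,zhou23}. The closest work with dependent errors is \citet{zhou22}, who take linear equations with varying coefficients and Gaussian errors of constant covariance. Under variation conditions they identify bivariate graphs, DAGs in which no node is joined to a parent through bidirected edges, and unconfounded graphs with disjoint cycles. They leave multivariate graphs with both cycles and confounding open; see also the review by \citet{ni}. Other results keep the coefficients fixed and require the environment to move the error variances but not the error covariances \citep{backshift,zou}. For homogeneous data, \citet{li} allow confounding with Gaussian errors and sublinear mechanisms. None of these results lets the graph, the mechanisms, and the dependence among the errors all vary.

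The idea that fine-scale variation can escape a smooth confounder comes from spatial regression \citep{paciorek,guan}, where smoothness thresholds have been established \citep{datta,xhuang}. There the exposure and the outcome are designated in advance, and the confounder is a surface added to the mean. Here the graph is unknown, the confounders are random at each location, and the fine-scale variation lies in the mechanisms.

\paragraph{Our contribution.} We study additive-error models in which each edge strength has an independent Gaussian component with the roughness of a Mat\'ern field of smoothness $\nu$, while the error law has spatial smoothness $\alpha$. Theorem~1 shows, under the regularity conditions of Section~\ref{sec:model}, that for $\alpha\ge\nu$ the local DAGs are almost surely identified as the smallest compatible DAGs. The mechanisms may be nonlinear and the errors non-Gaussian. Every pair of genes may be confounded, including a parent and its child. The theorem also describes the remaining ambiguity in the mechanisms. Proposition~1 shows that the threshold is exact, and Corollary~1 deduces posterior consistency for prior-almost every model.

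For linear models with $\nu<\alpha\le1$, Theorem~2 gives a consistent estimator that needs no search over graphs. Under generic conditions on the error moments, it also recovers graphs with overlapping feedback loops.

Section~\ref{sec:dag} treats acyclic models, Section~\ref{sec:inference} the estimator, and Section~\ref{sec:discussion} the limitations. All proofs are in the Supplementary Material that follows the references.

\section{Spatially varying causal DAGs under hidden confounding}
\label{sec:dag}

\subsection{The model}
\label{sec:model}

Let $\Omega\subset\R^2$ be a bounded open domain. It contains countably many disjoint open \emph{regions} whose union is dense, such as the interiors of the triangles of a mesh. Each region $K$ carries a DAG $G_K$ on $\{1,\ldots,p\}$, and $G(s)=G_K$ for $s\in K$. The regions are unknown and their DAGs are unrelated. Writing $\pa(j)$ and $\ch(j)$ for the parents and children of $j$ in the local graph, we assume that at location $s$
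\begin{equation}
\label{eq:sem}
X_j=f_j(X,s)+\epsilon_j,\qquad
f_j(x,s)=f_j^0(x,s)+\sum_{l\in\pa(j)}w_{jl}(s)\,\zeta_{jl}(s)\,\varphi_{jl}(x_l).
\end{equation}
The function $f_j^0$ includes the spatial baseline and depends on $x$ only through $x_{\pa(j)}$. The random field $\zeta_{jl}$ is the part of the strength of $l\to j$ that is specific to that edge. Its amplitude $w_{jl}$ may be arbitrarily small. Hidden common causes enter through dependence among the errors.

We impose the following regularity on each region. The functions $f_j^0$, $\nabla_xf_j^0$, $w_{jl}$, and the derivative $\dot\varphi_{jl}$ are locally H\"older of some positive order. The derivatives $\nabla_xf_j^0$ and $\dot\varphi_{jl}$ are bounded in $x$, locally uniformly in $s$. For each edge, $w_{jl}$ has no zero in the region and $\dot\varphi_{jl}$ is nonzero on a dense set. The error law and all ingredients of \eqref{eq:sem} other than the $\zeta_{jl}$ are nonrandom. The fields $\zeta_{jl}$ are drawn once, and the distribution of $X$ is always understood given them.

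\begin{stmt}{Condition 1}
The $\zeta_{jl}$ are independent Gaussian fields with locally H\"older paths. There are $\nu,c_0>0$ such that
\[
\Var\{\zeta_{jl}(s)\mid\zeta_{jl}(t_1),\ldots,\zeta_{jl}(t_k)\}\ge c_0h^{2\nu}
\]
whenever $0<h\le1$ and $|t_i-s|\ge h$ for all $i$.
\end{stmt}

This is strong local nondeterminism \citep{pitt}. It holds for Mat\'ern fields of smoothness at most $\nu$ (Section~\ref{sec:s-rough}). Variation shared by several edges, rough or smooth, can be placed in the $f_j^0$.

A function is $C^\alpha$ if its derivatives of order $\lceil\alpha\rceil-1$ exist and are locally H\"older of order $\alpha-\lceil\alpha\rceil+1$. Let $\mathcal C^\alpha$ be the class of functions $g(z,s)$, with $z\in\R^k$ for some $k\ge0$, that are infinitely differentiable in $z$ and are, together with all their $z$-derivatives, $C^\alpha$ in $(z,s)$. This class is closed under sums, products, and substitution into the argument $z$.

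\begin{stmt}{Condition 2}
On each region, $\epsilon$ has mean zero, finite variance, and a positive density $q(z,s)$ that is continuous in $(z,s)$. For every $j$ and every set $S\not\ni j$,
\[
m_{jS}(z,s)=\E_s(\epsilon_j\mid\epsilon_S=z)\ \text{ is in }\mathcal C^\alpha,
\qquad
v_{jS}(s)=\E_s\Var_s(\epsilon_j\mid\epsilon_S)\ \text{ is }C^\alpha .
\]
\end{stmt}

For nonsingular Gaussian errors, Condition~2 says exactly that their covariance $\Psi(s)$ is $C^\alpha$. It also holds for centered finite mixtures of nonsingular Gaussians with positive weights and $C^\alpha$ parameters, which describe a hidden cell type with drifting proportions. No sparsity or low rank is required, and the error law may jump between regions.

\subsection{Identifiability}
\label{sec:ident}

To see where the information lies, take $X_1=\epsilon_1$ and $X_2=\beta(s)X_1+\epsilon_2$. Then
\[
\Var X_1=\Psi_{11},\qquad \Var X_2=\Psi_{11}\beta^2+2\Psi_{12}\beta+\Psi_{22}.
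\]
Neither variance is constant, but only the second inherits the roughness of $\beta$. A model with smooth errors therefore cannot make $X_2$ a source.

A \emph{rival} on an open subset $W$ of the union of the regions consists of errors satisfying Condition~2 on $W$ and, for each $s\in W$, a DAG $G'(s)$ with continuous mechanisms $f'_j(\cdot,s)$ that depend only on the parents in $G'(s)$. We require that $X_j=f_j'(X,s)+\epsilon_j'$ yield the true distribution of $X$ at every $s\in W$. A rival may be chosen after the fields are drawn, and its graph and mechanisms may depend on $s$ in any way. For the true local graph, put
\[
L(j)=\{l\in\pa(j):\pa(l)\subseteq\pa(j)\}.
\]

\begin{stmt}{Theorem 1}
Let model \eqref{eq:sem} satisfy the regularity assumptions of Section~\ref{sec:model} and Conditions~1 and~2 with $\alpha\ge\nu$. With probability one, the following hold for every $W$ and every rival on $W$.
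\begin{enumerate}
\item[(i)] For all $s$ in a dense open subset of $W$, every edge of $G(s)$ is an edge of $G'(s)$.
\item[(ii)] If $W\subseteq K$ and $G'(s)=G_K$ on $W$, then there are $g_j\in\mathcal C^\alpha$ with
\[
f_j(x,s)-f_j'(x,s)=g_j\bigl(\{x_l-f_l(x,s)\}_{l\in L(j)},\,s\bigr),\qquad x\in\R^p,\ s\in W.
\]
If $L(j)$ is empty, then $f_j'=f_j$.
\end{enumerate}
\end{stmt}

By (i), the true graph is the smallest compatible one. Applying (i) in both directions, two models of the form \eqref{eq:sem} that lie outside the null sets and induce the same distributions have the same graph wherever both graphs are defined. In particular, confounding of smoothness at least $\nu$ can neither imitate nor conceal a reversal within this class.

Part (ii) identifies the whole mechanism of a gene when each of its regulators has a regulator that does not act on the gene directly. In the chain $1\to2\to3$ it identifies $f_3$, although all three errors may be dependent and $X_1$ is then not a valid instrument. A similar ambiguity, governed by nested neighborhoods, occurs in causal representation learning \citep{jin}.

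The proof rests on one fact. Even after it is passed through a quadratic, a field satisfying Condition~1 cannot agree on any disc with a $\mathcal C^\nu$ function of location and of the other fields (Lemma~S1). We show that a wrong ordering, a missing edge, or a mechanism outside (ii) would each create such an agreement. The ordering is examined through residual variances, as in \citet{gao}, but we use their smoothness in place of their size.

\begin{stmt}{Proposition 1}
Suppose the errors in \eqref{eq:sem} are Gaussian and satisfy Condition~2, and fix a region $K$.
\begin{enumerate}
\item[(i)] Let $\varphi_{jl}(x)=x$, let $f_j^0$ be affine in $x$ with $C^\alpha$ coefficients, let $w_{jl}$ be $C^\alpha$, and let the $\zeta_{jl}$ be Mat\'ern of smoothness $\nu>\alpha$. Then almost surely every DAG, with any $C^\alpha$ edge coefficients, is the graph of a linear rival on $K$.
\item[(ii)] For any $\alpha$, if $L(j)$ is not empty, there is a rival on $K$ with graph $G_K$ and $f_j'\ne f_j$.
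\end{enumerate}
\end{stmt}

Thus, for linear Gaussian models with Mat\'ern coefficients, the entire graph is identified when $\alpha\ge\nu$ and no feature of it is identified when $\alpha<\nu$.

\subsection{Consistency of the posterior}

Consider a prior that draws the regions, the graphs, the error law, and the functions $f_j^0$, $w_{jl}$, $\varphi_{jl}$, and then draws the $\zeta_{jl}$ independently of them. We assume that these objects depend measurably on a parameter in a standard Borel space. For example, $w_{jl}$ can be the piecewise-linear interpolant of the vertex indicators of \citet{back}. This retains their graph prior and changes the distributions of the coefficients and the errors.

\begin{stmt}{Corollary 1}
Suppose the prior satisfies the assumptions of Theorem~1 for fixed $\alpha\ge\nu$, and $s_0$ lies in a region with prior probability one. Let $(s_i,X_i)$, $i\ge1$, be independent and identically distributed, with $s_i$ having a fixed positive density on $\Omega$. For prior-almost every model, the posterior probability of the true $G(s_0)$ tends to one almost surely.
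\end{stmt}

\section{Inference in linear models with feedback}
\label{sec:inference}

For linear models the graph can be computed directly, and acyclicity can be dropped. Near a location $s_0$, let
\begin{equation}
\label{eq:linear}
X=\mu(s)+B(s)X+\Lambda(s)U+\epsilon .
\end{equation}
Here $B_{jl}=0$ unless $l\to j$ is an edge of a directed graph $G$ without self-loops. The vector $U$ holds $r\ge0$ hidden regulators that act on all genes, with effects as rough as those of the measured genes. Smooth confounding remains in $\epsilon$.

\begin{stmt}{Condition 3}
Let $0<\nu<\alpha\le1$. Each edge coefficient in $B$ and each entry of $\Lambda$ has the form $b^0+w\zeta$, where $b^0$ and $w$ are nonrandom and $C^\alpha$, $w(s_0)\ne0$, and the fields $\zeta$ are independent Mat\'ern fields of smoothness $\nu$. The baseline $\mu$ is $C^\alpha$. The vector $(\epsilon,U)$ has a nonrandom law with mean zero, $C^\alpha$ second and third moments, and bounded sixth moments. The covariance $\Psi(s_0)$ of $\epsilon$ is nonsingular.
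\end{stmt}

The matrix $A=I-B(s_0)$ is then invertible almost surely.

\paragraph{Reading the graph from local increments.} Let $M(s)$ be the vector of second and third central moments of $X$ at $s$. Put $Y=(X,U)$ at $s_0$. For a $p\times(p+r)$ matrix $Z$, let $\iota(Z)$ be the derivative at $t=0$ of the same moments of $X+tZY$. Let $\mathcal H$ be the space of matrices with the zero pattern of $(B,\Lambda)$. At small distances, the increments of $M$ are dominated by those of the coefficients, and they fill out the subspace
\[
\mathcal T=\{\iota(A^{-1}H):H\in\mathcal H\}.
\]
Write $e_l$ for a coordinate vector. For $l\le p$, the linear map $\iota_l(v)=\iota(ve_l^\top)$, $v\in\R^p$, is a known linear function of $M(s_0)$. Define $C_l=\{v:\iota_l(v)\in\mathcal T\}$. In the cases listed in Theorem~2, almost surely, for $j\ne l$,
\begin{equation}
\label{eq:rule}
l\to j\text{ is an edge of }G\quad\Longleftrightarrow\quad e_j\in C_l+C_j .
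\end{equation}

\paragraph{The estimator.} We observe $n$ independent pairs $(s_i,X_i)$ with $s_i$ uniform on $\Omega$.
\begin{enumerate}
\item Let $h$ be the largest power of $1/2$ not exceeding $n^{-1/(2\alpha+2)}$, and let $N=p^3$. Place $N+1$ adjacent squares of side $h$ in a row starting at $s_0$, and compute their sample central moments $\widehat M_0,\ldots,\widehat M_N$. Let $\widehat\Delta$ have columns $\widehat M_i-\widehat M_0$, $1\le i\le N$.
\item Let $\widehat P$ project onto the left singular vectors of $\widehat\Delta$ with singular values above $\|\widehat\Delta\|^{3/2}+h^\alpha\log n$, where $\|\cdot\|$ is the operator norm.
\item Compute $\widehat\iota_l$ from $\widehat M_0$. Let $\widehat P_l$ project onto the right singular vectors of $(I-\widehat P)\widehat\iota_l$ with singular values at most $1/\log n$.
\item Include $l\to j$ in $\widehat G$ if $e_j$ is within $1/\log n$ of the span of the eigenvectors of $\widehat P_l+\widehat P_j$ with eigenvalues above $1/\log n$.
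\end{enumerate}
The cost is polynomial in $n$ and $p$. The procedure uses $\alpha$, but not $\nu$ or $r$.

\begin{stmt}{Theorem 2}
Assume Condition~3 and one of the following.
\begin{enumerate}
\item[(a)] $G$ is acyclic and $r=0$.
\item[(b)] $G$ has no two-cycle, $r=0$, and $\Psi(s_0)$ lies outside a certain proper algebraic set. This set contains no positive diagonal matrix.
\item[(c)] $G$ is arbitrary, $p+r\le(p+1)(p+2)/6$, $(p,r)\ne(5,2)$, and the third-moment tensor of $(\epsilon,U)$ at $s_0$ lies outside a certain proper algebraic set. This set contains no diagonal tensor whose diagonal entries are all nonzero.
\end{enumerate}
The exceptional sets depend only on $G$ and $r$. Then, for almost every realization of the fields, $\Pr(\widehat G=G)\to1$ as $n\to\infty$.
\end{stmt}

One estimator serves all three cases, so the graph is almost surely identifiable across their union. Cases (a) and (b) include Gaussian errors. Case (c) always permits $r=0$. It covers mutual regulation and even the complete directed graph, and it tolerates about $p^2/6$ rough hidden regulators in addition to the smooth confounding.

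\section{Discussion}
\label{sec:discussion}

Spatial variation identifies a causal graph without independent errors or constant variances, provided that each edge varies on its own and more roughly than the error law. Proposition~1 shows that this comparison is a substantive assumption: the data cannot exclude an explanation by sufficiently rough confounding.

Our results do not contain the theorems of \citet{back} or \citet{zhou22}, which allow smooth coefficients. In particular, piecewise-linear surfaces on a fixed mesh violate Condition~1. We have analyzed no data and make no claim about the EPAS1--HGF edge. The estimator is asymptotic for fixed $p$ and would need far more spots than that section provides.

We assume additive errors, no measurement error in the regulators, and, for estimation, errors that are independent across locations. We do not know whether the exceptional set in Theorem~2(b) contains any positive definite matrix, or which graphs with two-cycles are identifiable under Gaussian errors. Nonlinear models with feedback are also not covered.

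\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Rough fields}
\label{sec:s-rough}

\subsection{Mat\'ern fields}

A Mat\'ern field of smoothness $\nu$ on $\R^2$ has spectral density $F(\omega)\asymp(1+|\omega|^2)^{-\nu-1}$. Its paths are almost surely $C^{\nu'}$ for every $\nu'<\nu$ \citep{vdv}.

Condition~1 follows by the Fourier argument of \citet{pitt}. Take a smooth function $\psi(t)=\int e^{i\omega\cdot t}\hat\psi(\omega)\,d\omega$ supported in the open unit disc, with $\psi(0)=1$. For real $a_k$, put $D(\omega)=1-\sum_ka_ke^{i\omega\cdot(t_k-s)}$. If all $|t_k-s|\ge h$, then $\int D(\omega)h^2\hat\psi(h\omega)\,d\omega=1$. The Cauchy--Schwarz inequality gives
\[
1\le\int|D|^2F\cdot\int\frac{h^4|\hat\psi(h\omega)|^2}{F(\omega)}\,d\omega
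\le Ch^{-2\nu}\,\Var\Bigl\{\zeta(s)-\sum_ka_k\zeta(t_k)\Bigr\}.
\]
Minimizing over the $a_k$ gives the required bound.

\subsection{A rough field satisfies no smooth relation}

\begin{stmt}{Lemma S1}
Let $\zeta$ satisfy Condition~1. On an open set $O$, let $a,b,c$ be continuous with $(a,b)\ne(0,0)$ at every point, and let $u:O\to\R^k$ be locally H\"older, all nonrandom. With probability one, there is no disc $O'\subseteq O$ and no $g\in\mathcal C^\nu$ on $\R^k\times O'$ such that
\begin{equation}
\label{eq:relation}
a(s)\zeta(s)^2+b(s)\zeta(s)+c(s)=g(u(s),s),\qquad s\in O'.
\end{equation}
\end{stmt}

\begin{pf}
Write $y(s)$ for the left side. Each $\zeta(s)$ has a density, so almost surely $2a\zeta+b\ne0$ at all rational points of $O$. On this event, \eqref{eq:relation} implies that for some closed square $Q\subset O$ with rational corners and some integer $R$:
\begin{enumerate}
\item[(A)] $|2a\zeta+b|\ge1/R$ on $Q$;
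\item[(B)] for each $t\in Q$ there is a polynomial $\pi$ in $k+2$ variables, of degree at most $R$, with $|y(s)-\pi(u(s),s)|\le R|s-t|^\nu$ for all $s\in Q$.
\end{enumerate}
Indeed, (A) holds on a small square in $O'$ by continuity. For (B), let $u$ be $\delta$-H\"older on $Q$ and take an integer $m\ge\nu/\delta$. Expand $g$ in its first argument about $u(t)$ to degree $m-1$, and then expand each coefficient in $s$ about $t$. The remainders are $O(|u(s)-u(t)|^m)$ and $O(|s-t|^\nu)$, uniformly in $t$.

It remains to show that (A) and (B) hold together with probability zero for fixed $Q$ and $R$. Let $N-1$ be the dimension of the space of polynomials in (B). Given an integer $J$, choose $h\le1$ so small that $Q$ contains $J$ groups of $N$ points, where each group has diameter at most $Nh$ and any two of the $JN$ points are at least $h$ apart.

For a group $s_1,\ldots,s_N$, the vectors $\{\pi(u(s_i),s_i)\}_{i\le N}$ span a proper, nonrandom subspace of $\R^N$. Choose $\lambda$ orthogonal to it with $\max_i|\lambda_i|=1$, and call one point with $|\lambda_i|=1$ the leader of the group. By (B) with $t=s_1$,
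\[
\Bigl|\sum_i\lambda_iy(s_i)\Bigr|\le Ch^\nu,\qquad C=RN^{1+\nu}.
\]
Condition on the values of $\zeta$ at all the points that are not leaders. The inequality then confines $y$ at each leader to a known interval of length $2Ch^\nu$. A quadratic has at most two monotone branches, so, together with (A), this confines $\zeta$ at each leader to a known set of Lebesgue measure at most $4RCh^\nu$.

Now reveal the leaders one at a time. By Condition~1, each is conditionally Gaussian with variance at least $c_0h^{2\nu}$. It therefore falls in its set with conditional probability at most
\[
\rho=\Pr\{|\mathcal N(0,1)|\le2RC/\sqrt{c_0}\}<1 .
\]
The number $\rho$ depends on neither $h$ nor $J$. Thus (A) and (B) are contained in an event of probability at most $\rho^J$ for every $J$.
\end{pf}

The null set in this proof is built from countably many Borel conditions on values of $\zeta,a,b,c,u$. By Fubini's theorem, the lemma also holds when $a,b,c,u$ are random and independent of $\zeta$. We use it in this form, on every rational disc on which its hypotheses hold.

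\section{Proof of Theorem 1}

There are countably many regions, so we fix one, $K$, and take $W\subseteq K$. Every use of Lemma~S1 below involves one of countably many choices of $(\zeta,a,b,c,u)$, all defined by the true model. The rival enters only through $g\in\mathcal C^\alpha\subseteq\mathcal C^\nu$. One null set therefore serves for all rivals.

Put $\Phi_j(x,s)=x_j-f_j(x,s)$, and use primes for the rival. In a topological ordering, $\Phi(\cdot,s)$ is a triangular homeomorphism that preserves Lebesgue measure. Hence $X$ has the positive, jointly continuous density $q(\Phi(x,s),s)$. Also, $X$ is a continuous function of $(\epsilon,s)$ of at most linear growth in $\epsilon$, locally uniformly in $s$. Call $S$ \emph{ancestral} if it contains the parents of all its members. For such $S$, the vectors $X_S$ and $\epsilon_S$ determine each other. The same is true in the rival for its ancestral sets.

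\begin{stmt}{Lemma S2}
If $y(z,s)$ is continuous and $|y(z,s)|\le C(1+|z|)$ locally uniformly in $s$, then $\E_s\Var_s\{y(\epsilon,s)\mid\epsilon_S\}$ is continuous on $K$.
\end{stmt}

\begin{pf}
Let $s_n\to s$. The functions $(1+|z|^2)q(z,s_n)$ converge pointwise, and their integrals converge because the $v_{j\emptyset}$ are continuous. By Scheff\'e's lemma they converge in $L^1$. Hence so do $y(z,s_n)^kq(z,s_n)$ for $k=0,1,2$. Integrating out $z_{S^c}$ gives functions $I_{k,n}(z_S)$ that converge in $L^1$, and almost everywhere along a further subsequence of any subsequence. The quantity of interest is $\int(I_{2,n}-I_{1,n}^2/I_{0,n})$. Since $0\le I_{1,n}^2/I_{0,n}\le I_{2,n}$ and the limit of $I_{0,n}$ is positive, the generalized dominated convergence theorem applies.
\end{pf}

\paragraph{Step 1: the ordering.} Let $S$ be ancestral in $G_K$, and let $j\notin S$ have a parent $l\notin S$. Write
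\[
X_j=\zeta_{jl}(s)\,w_{jl}(s)\varphi_{jl}(X_l)+V .
\]
No node of $S\cup\pa(j)$ is a descendant of $j$. Consequently $X_S$, $X_l$, and $V$, as functions of $(\epsilon,s)$, do not involve $\zeta_{jl}$. It follows that
\[
\E_s\Var_s(X_j\mid X_S)=a\zeta_{jl}^2+b\zeta_{jl}+c,
\qquad a=w_{jl}^2\,\E_s\Var_s\{\varphi_{jl}(X_l)\mid X_S\},
\]
where $a,b,c$ are independent of $\zeta_{jl}$. They are continuous by Lemma~S2 and polarization. Moreover $a>0$, because $X$ has a positive density and $\varphi_{jl}$ is continuous and not constant. By Lemma~S1, the relatively closed set
\begin{equation}
\label{eq:bad}
\{s\in W:\E_s\Var_s(X_j\mid X_S)=v'_{jS}(s)\}
\end{equation}
has empty interior.

Take $s$ outside these finitely many sets, and label the nodes by a topological ordering of $G'(s)$. We claim that it is also a topological ordering of $G_K$. Suppose inductively that $S=\{1,\ldots,j-1\}$ is ancestral in $G_K$. In the rival, $X_j$ is a function of $X_S$ plus $\epsilon_j'$, and $X_S$ is equivalent to $\epsilon'_S$. So the equality in \eqref{eq:bad} holds at $s$. By the choice of $s$, node $j$ has no true parent outside $S$, which completes the induction.

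\paragraph{Step 2: comparison of the mechanisms.} Label the nodes by any topological ordering of $G_K$, and abbreviate $m_j=m_{j,\{1,\ldots,j-1\}}$. Define functions on $\R^{j-1}\times W$ recursively by $g_1=0$ and
\[
g_j(z,s)=m_j'\bigl(\{z_i+g_i(z_{<i},s)\}_{i<j},\,s\bigr)-m_j(z,s).
\]
They belong to $\mathcal C^\alpha$. At any $s$ at which the labeling is also topological for $G'(s)$, we claim that
\begin{equation}
\label{eq:compare}
f_j(x,s)-f_j'(x,s)=g_j(\Phi_{<j}(x,s),s)\qquad\text{for all }x\text{ and }j.
\end{equation}
Computing $\E_s(X_j\mid X_{<j}=x_{<j})$ in the two models gives
\[
f_j(x,s)+m_j(\Phi_{<j}(x,s),s)=f_j'(x,s)+m_j'(\Phi'_{<j}(x,s),s).
\]
This holds for every $x$, since both sides are continuous and $X$ has a positive density. For $j=1$ it is \eqref{eq:compare}, because the errors have mean zero. If \eqref{eq:compare} holds for all $i<j$, then $\Phi'_i=\Phi_i+g_i(\Phi_{<i},s)$ for those $i$, and substitution gives it for $j$.

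\paragraph{Step 3: the edges.} For each ordering in Step~2 and each edge $l\to j$ of $G_K$, fix $x,\tilde x$ that differ only in coordinate $l$ and have $\varphi_{jl}(x_l)\ne\varphi_{jl}(\tilde x_l)$. Consider the set of $s\in W$ at which
\begin{align}
\label{eq:edge}
&w_{jl}(s)\{\varphi_{jl}(x_l)-\varphi_{jl}(\tilde x_l)\}\,\zeta_{jl}(s)+f_j^0(x,s)-f_j^0(\tilde x,s)\notag\\
&\qquad=g_j(\Phi_{<j}(x,s),s)-g_j(\Phi_{<j}(\tilde x,s),s).
\end{align}
The function $u(s)=(\Phi_{<j}(x,s),\Phi_{<j}(\tilde x,s))$ is locally H\"older and independent of $\zeta_{jl}$. By Lemma~S1, this relatively closed set has empty interior.

Remove these sets and the sets \eqref{eq:bad} from $W$. What remains is open and dense. At a remaining point $s$, a topological ordering of $G'(s)$ is one of $G_K$, so \eqref{eq:compare} holds. If $G'(s)$ lacked a true edge $l\to j$, then $f'_j(x,s)=f'_j(\tilde x,s)$, and \eqref{eq:compare} would give \eqref{eq:edge}. This contradiction proves (i).

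\paragraph{Step 4: the mechanisms.} Suppose $G'(s)=G_K$ on $W$, and fix a topological ordering. Then \eqref{eq:compare} holds throughout $W$, and its left side depends on $x$ only through $x_{\pa(j)}$. Fix $k<j$ with $k\notin\pa(j)$, and let $x(z,s)$ solve $\Phi_{<j}(x,s)=z$. Differentiating \eqref{eq:compare} in $x_k$ gives
\begin{equation}
\label{eq:derivative}
\partial_kg_j(z,s)=\sum_{i\in\ch(k),\ i<j}\partial_ig_j(z,s)\,\partial_kf_i(x(z,s),s).
\end{equation}
We show that every $\partial_ig_j$ on the right vanishes identically. Otherwise, let $i$ be the largest index for which it does not. The set of $(z,s)$ with $\dot\varphi_{ik}(x_k(z,s))\ne0$ is open and dense. So there are a rational $z$ and a rational disc of locations on which both this derivative and $\partial_ig_j(z,s)$ are nonzero. On that disc, with $x=x(z,s)$, equation \eqref{eq:derivative} reads
\[
w_{ik}(s)\dot\varphi_{ik}(x_k)\,\zeta_{ik}(s)+\partial_kf_i^0(x,s)
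=\frac{\partial_kg_j(z,s)-\sum_{m\in\ch(k),\,m<i}\partial_mg_j(z,s)\,u_m(s)}{\partial_ig_j(z,s)},
\]
where $u_m(s)=\partial_kf_m(x(z,s),s)$ is locally H\"older. Only the coordinates $x_{<i}(z,s)$ occur, and they do not involve $\zeta_{ik}$. The right side is affine in $u$ with $C^\alpha$ coefficients. This is a relation of the form \eqref{eq:relation}, contrary to Lemma~S1.

By \eqref{eq:derivative}, $\partial_kg_j$ also vanishes. Thus $g_j$ does not depend on $z_i$ if $i$ or any parent of $i$ lies outside $\pa(j)$. It therefore depends only on $z_{L(j)}$ and $s$. If $L(j)$ is empty, then $\Phi'_j(X,s)=\Phi_j(X,s)+g_j(s)$, and both errors have mean zero, so $g_j=0$. This proves (ii).\hfill$\square$

\section{Proofs of Proposition 1 and Corollary 1}

\paragraph{Proposition 1.} In (i), the fields are almost surely $C^\alpha$, so $X$ is Gaussian with a nonsingular $C^\alpha$ covariance $\Sigma(s)$. Let $B'(s)$ be any $C^\alpha$ coefficient matrix supported on the chosen DAG, and put
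\[
\epsilon'=(I-B')(X-\E_sX),\qquad f'(x,s)=B'x+(I-B')\E_sX .
\]
Then $X=f'(X,s)+\epsilon'$, and $\epsilon'$ is Gaussian with the nonsingular $C^\alpha$ covariance $(I-B')\Sigma(I-B')^\top$. This is a rival.

In (ii), take $l\in L(j)$. Set $f_j'=f_j-(x_l-f_l)$ and $\epsilon_j'=\epsilon_j+\epsilon_l$, and leave the other equations unchanged. The new errors are Gaussian with a nonsingular $C^\alpha$ covariance. The function $f_j'$ depends only on $x_{\pa(j)}$, because $\{l\}\cup\pa(l)\subseteq\pa(j)$.\hfill$\square$

\paragraph{Corollary 1.} We follow \citet{doob}. By Theorem~1 and Fubini's theorem, there is a Borel set of parameters of prior probability one on which $s_0$ lies in a region and Theorem~1(i) holds. Suppose two of its members give the same law of $(s,X)$. On a small disc about $s_0$, their graphs are constant and their conditional densities, being continuous, coincide. Each is a rival of the other there, so they have the same $G(s_0)$.

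The laws arising from the finitely many values of $G(s_0)$ thus form disjoint analytic sets. By Lusin's separation theorem, $G(s_0)$ is a Borel function of the law. The law is almost surely a measurable function of the infinite sample, and hence so is $G(s_0)$. The martingale convergence theorem completes the proof.\hfill$\square$

\section{Proof of Theorem 2}

The proof uses the following rank condition.
\begin{enumerate}
\item[(R)] For each $l\le p$, the map $H\mapsto\iota(A^{-1}H)$ is injective on $\mathcal H_l=\mathcal H+\{ve_l^\top:v\in\R^p\}$.
\end{enumerate}
It asks that injectivity survive when the outgoing coefficients of any one node are left unrestricted. It is modeled on vertex-redundant rigidity of frameworks \citep{tanigawa}.

\subsection{The reconstruction rule}

\begin{stmt}{Lemma S3}
Under \textup{(R)}, $C_l=A^{-1}\operatorname{span}\{e_k:k\in\ch(l)\}$, and \eqref{eq:rule} holds.
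\end{stmt}

\begin{pf}
If $Av$ is supported on $\ch(l)$, then $Ave_l^\top\in\mathcal H$, so $v\in C_l$. Conversely, suppose $\iota(ve_l^\top)=\iota(A^{-1}H)$ with $H\in\mathcal H$. Then (R) gives $Ave_l^\top=H$, so $Av$ is supported on $\ch(l)$.

Consequently $e_j\in C_l+C_j$ if and only if $Ae_j$ is supported on $\ch(l)\cup\ch(j)$. Since $Ae_j=e_j-\sum_{k\in\ch(j)}B_{kj}e_k$ and $j\notin\ch(j)$, this holds if and only if $j\in\ch(l)$.
\end{pf}

\subsection{The rank condition}

\begin{stmt}{Lemma S4}
In each case of Theorem~2, \textup{(R)} holds almost surely.
\end{stmt}

\begin{pf}
The maximal minors of the map in (R) are rational in the coefficients $(B,\Lambda)(s_0)$ and polynomial in the moments of $(\epsilon,U)$. The coefficients have a joint density. So it suffices to find, for each $l$, one value of the coefficients at which the map is injective. In (b) we use only the second-moment part of $\iota$, and in (c) only the third-moment part. In these cases the exceptional set consists of the moments for which, for some $l$, all maximal minors of that part vanish identically in the coefficients. It is algebraic, and the arguments below show that it omits the stated diagonal elements. Let $\Sigma=\Cov X$ at $s_0$. For $r=0$, the second-moment part of $\iota(Z)$ is $Z\Sigma+\Sigma Z^\top$.

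\emph{Case (a).} Label the nodes topologically and put $\Theta=\Sigma^{-1}$. Let $\tilde\epsilon_m$ be the residual of the linear regression of $\epsilon_m$ on $\epsilon_{<m}$. The partial covariance of $X_m$ and $X_l$ given $X_{<m}$ is
\[
\sigma_{ml}=\sum_{k\ge m}(A^{-1})_{lk}\Cov(\tilde\epsilon_m,\epsilon_k).
\]
The entry $(A^{-1})_{lk}$ is the sum of the monomials of the paths from $k$ to $l$, and distinct paths have distinct monomials. If $l$ is a descendant of $m$, then $\sigma_{ml}$ is a nonzero polynomial, since $\Cov(\tilde\epsilon_m,\epsilon_m)>0$. Choose coefficients at which all these polynomials are nonzero.

Let $Z=A^{-1}H$ with $H\in\mathcal H_l$, and suppose $\iota(Z)=0$. Then $\Theta Z$ is skew-symmetric. For $m\ne l$, column $z_m$ of $Z$ is supported on the proper descendants of $m$. We show $z_m=0$ by downward induction on $m\ne l$. Skew-symmetry and the induction hypothesis give
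\[
(\Theta z_m)_k=0\qquad\text{for all }k\ge m,\ k\ne l .
\]
If $l$ is not a descendant of $m$, then $z_m^\top\Theta z_m=0$, so $z_m=0$. Otherwise, with $S=\{m,\ldots,p\}$, we have $(z_m)_S=t\,(\Theta_{SS})^{-1}e_l$ for some $t$. The matrix $(\Theta_{SS})^{-1}$ is the partial covariance of $X_S$ given $X_{<m}$. Hence $0=(z_m)_m=t\sigma_{ml}$, and again $z_m=0$. Finally, $\Theta Z$ is skew-symmetric with at most one nonzero column, so $Z=0$.

\emph{Case (b).} Let $\Psi$ be positive diagonal, let $t$ be the indicator vector of $\pa(l)$, and take $B=e_lt^\top$, so that $A^{-1}=I+e_lt^\top$. Write $H\in\mathcal H_l$ as $H_0+ve_l^\top$, where $H_0\in\mathcal H$ has zero $l$th column. Put
\[
V=HA^{-1}=H_0+v(e_l+t)^\top .
\]
If the second-moment part of $\iota(A^{-1}H)$ vanishes, then $V\Psi$ is skew-symmetric. Thus $V$ has zero diagonal, and $V_{km}=0$ if and only if $V_{mk}=0$. The diagonal gives $v_m=0$ for $m\in\pa(l)\cup\{l\}$. For any other $m$ we have $V_{lm}=0$, so $v_m=V_{ml}=0$. Hence $V=H_0$. Since $G$ has no two-cycle, one of $V_{km}$ and $V_{mk}$ vanishes for each pair, and so both do. Therefore $H=0$.

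\emph{Case (c).} We use the cubic case of the theorem of \citet{ah}, in the form given by Terracini's lemma \citep[see][]{bo}. If $kp\le\binom{p+2}{3}$ and $(p,k)\ne(5,7)$, then for general linear forms $L_1,\ldots,L_k$ in $p$ variables, the identity $\sum_i\ell_iL_i^2=0$ with linear forms $\ell_i$ forces all $\ell_i=0$.

Take $k=p+r$. By a change of variables we may choose such real forms with $L_i(\theta)=\theta_i$ for $i\le p$. Take $B=0$, and let the columns of $\Lambda$ be the coefficient vectors of the other forms. Write $\xi=(\epsilon,U)$ and center all variables. Then $\theta^\top X=\sum_iL_i(\theta)\xi_i$, and $Y=T\xi$ for an invertible matrix $T$. If the third-moment tensor of $\xi$ is diagonal with entries $\kappa_i\ne0$, the third-moment part of $\iota(Z)$ is the cubic form
\[
3\,\E\{(\theta^\top X)^2\,\theta^\top ZY\}=3\sum_i\kappa_i\,(\theta^\top ZTe_i)\,L_i(\theta)^2 .
\]
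It vanishes only if $ZT=0$. So $\iota$ is injective on all $p\times(p+r)$ matrices.
\end{pf}

\subsection{Consistency}

Let $d=\dim\mathcal H$, so that $d\le N$. Fix $0<\eta<\min(\nu/7,\alpha-\nu)$. Let $\Xi_h$ be the $d\times N$ matrix with one row for each field $\zeta$ and entries $\bar\zeta_i-\bar\zeta_0$, where $\bar\zeta_i$ is the average of $\zeta$ over square $i$.

\paragraph{Size of the increments.} If $d>0$, then almost surely, for all small dyadic $h$,
\begin{equation}
\label{eq:size}
h^{\nu+\eta}\le\sigma_d(\Xi_h)\le\|\Xi_h\|\le h^{\nu-\eta},
\end{equation}
where $\sigma_d$ is the smallest singular value. The upper bound follows from H\"older continuity. For the lower bound, let $\chi$ be the Fourier transform of the indicator of the unit square. Rescaling the frequency by $h$ gives
\[
\Var\Bigl(\sum_{k=0}^Na_k\bar\zeta_k\Bigr)
\ge c\,h^{2\nu}\int_{|\omega|\le1}\Bigl|\sum_{k=0}^Na_ke^{ik\omega_1}\Bigr|^2|\chi(\omega)|^2\,d\omega
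\ge c'h^{2\nu}|a|^2 ,
\]
because the exponentials are linearly independent and $\chi$ has no zero in the unit disc. The rows of $\Xi_h$ are thus independent Gaussian vectors with covariance at least $c'h^{2\nu}I$. Condition on all rows but one, and project that row onto a unit vector orthogonal to the others. This shows that its distance to their span is below $\sqrt d\,h^{\nu+\eta}$ with probability $O(h^\eta)$. The smallest of these $d$ distances is at most $\sqrt d\,\sigma_d(\Xi_h)$. The Borel--Cantelli lemma now gives \eqref{eq:size}.

From here on, fix a realization of the fields for which $A$ is invertible, the paths are $C^{\nu-\eta}$, and (R) and \eqref{eq:size} hold.

\paragraph{Linearization.} The vector $M(s)$ is a smooth function of $(B,\Lambda)(s)$ and of the moments of $(\epsilon,U)$ at $s$. A change $H$ in $(B,\Lambda)$ changes $X$ by $A^{-1}HY$ to first order. So, on the $N+1$ squares,
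\[
M(s)=M(s_0)+\Gamma\{\zeta(s)-\zeta(s_0)\}+O(h^\alpha+h^{2\nu-2\eta}).
\]
Here $\zeta(s)\in\R^d$ collects the fields, and $\Gamma$ multiplies each coordinate by its amplitude $w(s_0)$ and then applies $H\mapsto\iota(A^{-1}H)$. By (R), $\Gamma$ is injective, and its range is $\mathcal T$.

The observations in a square are drawn from the mixture of the local laws over that square. The central moments of the mixture differ from the average of $M(s)$ by terms at least quadratic in the oscillations of the local mean and covariance. These terms are $O(h^{2\nu-2\eta})$. Since sixth moments are bounded, the sampling error is $O_P\{(nh^2)^{-1/2}\}=O_P(h^\alpha)$. Therefore
\begin{equation}
\label{eq:expansion}
\widehat\Delta=\Gamma\,\Xi_h+O_P(h^\alpha+h^{2\nu-2\eta}).
\end{equation}
If $d=0$, there are no fields and $\widehat\Delta=O_P(h^\alpha)$. Then $\widehat P=0$ with probability tending to one, which is the projection onto $\mathcal T=\{0\}$.

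\paragraph{The rank decisions.} Let $d>0$ and $\tau=\|\widehat\Delta\|^{3/2}+h^\alpha\log n$. By \eqref{eq:size}, the matrix $\Gamma\Xi_h$ has range $\mathcal T$, and its nonzero singular values lie between constant multiples of $h^{\nu+\eta}$ and $h^{\nu-\eta}$. The choice of $\eta$ gives
\[
\alpha>\nu+\eta,\qquad 2\nu-2\eta>\tfrac32(\nu+\eta),\qquad \tfrac32(\nu-\eta)>\nu+\eta .
\]
Hence the remainder in \eqref{eq:expansion} is $O_P(n^{-\delta}h^{\nu+\eta})$ for some $\delta>0$, it is also $o_P(\tau)$, and $\tau=o_P(h^{\nu+\eta})$. By Weyl's inequality, exactly $d$ singular values of $\widehat\Delta$ exceed $\tau$ with probability tending to one. By Wedin's $\sin\theta$ theorem, $\widehat P$ is within $O_P(n^{-\delta})$ of the projection $P$ onto $\mathcal T$.

Decreasing $\delta$ if necessary, we also have $\widehat M_0-M(s_0)=O_P(n^{-\delta})$, for any $d$. Thus $(I-\widehat P)\widehat\iota_l$ is within $O_P(n^{-\delta})$ of the fixed matrix $(I-P)\iota_l$, whose kernel is $C_l$. The threshold $1/\log n$ tends to zero more slowly than this error. The same two perturbation theorems show that $\widehat P_l$ is within $O_P(n^{-\delta})$ of the projection $P_l$ onto $C_l$. The range of $P_l+P_j$ is $C_l+C_j$, so the span formed in the last step of the estimator converges to $C_l+C_j$ at the same rate.

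The distance from $e_j$ to that span is therefore $O_P(n^{-\delta})$ if $e_j\in C_l+C_j$, and it converges in probability to a positive constant otherwise. By Lemma~S3, every edge is classified correctly with probability tending to one.\hfill$\square$

\end{document}
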